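# Overall Effects for Compliers under Unknown Monotone Interference in Take-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Bernoulli encouragement experiment on one large network. Outcomes are bounded, and the spillovers of treatment on outcomes decay exponentially with network distance. Spillovers in take-up are unknown: they may have any range and need not follow the observed network. About take-up we assume only that no encouragement discourages anyone and that a fixed share of units respond to their own encouragement. We show that a local average of the overall (direct plus indirect) effect of the treatment can be estimated uniformly consistently on all bounded-degree networks, with no restricted interference assumption. The weights of this average are nonnegative and depend on the realized assignment and a bandwidth. We also determine minimax rates. If the social multiplier of take-up is at most $\kappa\in[2,\infty]$, the rate on bounded-degree expanders is $\min\{\log\kappa/\log n,\ 1/\log\log n\}$, and no bounded-degree network is harder. For fixed finite $\kappa$, the rate on the $m$-dimensional torus is $n^{-1/(2m+2)}$. The lower bounds cover every estimator and every convex average of overall effects. On these two families, no assignment design restores the root-$n$ rate.

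*Keywords:* instrumental variables, local average treatment effect, minimax rate, network interference, social multiplier.

## 1 Introduction

Whether a treatment is worth promoting depends on its overall effect, which adds its effects on other people to its effect on the recipient. A job-search program with a large direct effect may only move jobs between neighbors. In many experiments the treatment can be encouraged but not imposed, so interference enters twice. An encouragement changes other people's take-up, and each treatment taken changes other people's outcomes.

Hoshino and Yanagi (2024), henceforth HY, developed a design-based framework for this problem on a single network. Their results on indirect and overall effects have three ingredients. *Restricted interference* says that the instrument of a noncomplier has no effect on outcomes. *Approximate neighborhood interference* (ANI) says that distant instruments matter little for take-up and outcomes. Finally, spillovers are counted only up to a radius $K$, whose choice HY leave open.

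The two kinds of spillover often travel differently. Infection and competition for jobs are local and can be mapped. News of a program travels by telephone and imitation, over links that the researcher does not see, and one encouragement can start a cascade of any size. ANI then fails, and the untruncated intention-to-treat (ITT) effects cannot be estimated (Remark 2.1). We ask whether anything can still be learned about the overall effect of the treatment itself.

It can, provided that take-up is monotone in all instruments, compliers form a fixed share, and outcomes are bounded with spillovers that decay exponentially on the observed network. The reason is that cutting off a cascade removes the same distant adopters from the numerator and the denominator of a Wald ratio. This changes the population being averaged over, but it creates bias only through adopters near the cut. Monotonicity prevents those adopters from being numerous at every radius.

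Our first results make this precise in two ways (Theorems 3.1 and 3.2). They lead to two Wald estimators, the second of which is consistent on bounded-degree networks with no limit on the size or range of cascades (Theorem 4.1).

Our main result is that these estimators are rate optimal on two families of networks (Theorems 4.2 and 4.3). Let $\kappa\ge 2$ bound the social multiplier, the average number of units whose take-up is switched by one encouragement.

| Network | Multiplier bound | Minimax error, Bernoulli design | Lower bound, any design |
|---|---|---|---|
| $m$-dimensional torus | fixed $\kappa<\infty$ | $n^{-1/(2m+2)}$ | $n^{-1/(m+2)}$ |
| Bounded-degree expander | any $\kappa\le\infty$ | $\min\{\log\kappa/\log n,\ 1/\log\log n\}$ | $1/\log n$ |

Thus a ring gives $n^{-1/4}$ and a square lattice gives $n^{-1/6}$. The lower bounds hold even if the overall effect is the same for all units, outcomes are linear with spillovers of fixed range, and restricted interference holds. Without spillovers in take-up, such outcomes would permit the root-$n$ rate. When outcome spillovers have a known finite range, we also give finite-sample confidence sets that estimate a bound on the truncation bias from the first stage (Appendix C).

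**Related literature.** Sobel (2006) and Kang and Keele (2018) show how interference undermines the usual reading of instrumental variable estimands. Extensions of the local average treatment effect (LATE) of Imbens and Angrist (1994) include Kang and Imbens (2016), Imai et al. (2021), DiTraglia et al. (2023) and Vazquez-Bare (2023). Nibbering and Oosterveen (2025) and Acerenza et al. (2026) derive bounds. These papers confine interference to known groups. Among single-population analyses, Owusu and Avila Márquez (2026) study direct effects without spillovers in take-up, and Chen and Sasaki (2025) use a logistic take-up game with a unique equilibrium on the observed network.

HY is the closest work. We drop their restricted interference and their ANI condition on take-up. In exchange, we require monotonicity in other units' instruments, a local version of which appears in their Appendix F, and we specify a decay rate for outcome spillovers.

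Our ITT quantities are weighted versions of those of Hu et al. (2022) and HY. Under perfect compliance, Leung (2022b) and Faridani and Niehaus (2026) study optimal rates for global effects using fully treated and fully untreated neighborhoods. Like Leung (2022a), they assume that the effect of the *assignment* decays with distance. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory for a known interference graph. Here the effect of the assignment need not decay, and its graph is unknown.

Several tools are borrowed. The telescoping argument follows Angrist and Imbens (1995). Looking for a radius with a thin boundary is the ball-growing idea of Leighton and Rao (1999). The variance identity in Lemma B.1 is the discrete Skorohod isometry (Privault, 2008), and bounding variance by average interference follows Sävje et al. (2021). The coupling in Lemma B.3 adapts subtractive dithering (Gray and Stockham, 1993).

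**Paper organization.** Section 2 sets out the model. Section 3 treats identification, and Section 4 treats estimation and optimality. Proofs, lemmas and confidence sets are in Appendices A, B and C.

## 2 Model

The units $N_n=\{1,\dots,n\}$ form an observed undirected network $\boldsymbol A$ with path distance $\ell$. Let $N(i,s)=\{j:\ell(i,j)\le s\}$, which is empty for $s<0$, and let $V(s)=\max_i|N(i,s)|$.

An instrument vector $z\in\{0,1\}^n$ produces the treatment vector $D(z)\in\{0,1\}^n$. Potential treatments and outcomes are fixed, and the assignment $Z$ is the only source of randomness. We observe $Z$ and the resulting treatments and outcomes once. For a function $f$ on $\{0,1\}^n$, write $\partial_if(z)=f(1,z_{-i})-f(0,z_{-i})$. Inequalities between vectors are coordinatewise.

**Assumption 2.1 (Design and exclusion).** The $Z_i$ are independent Bernoulli$(p)$ variables with known $p\in(0,1)$. Potential outcomes $Y_j(d)$ depend only on the treatment vector $d$.

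Put $q=1-p$, $p_*=\min\{p,q\}$, $X_i=(Z_i-p)/(pq)$ and $y_j(z)=Y_j(D(z))$.

**Assumption 2.2 (Monotonicity).** If $z\le z'$, then $D(z)\le D(z')$.

This is vector monotonicity in the sense of Goff (2024). It makes $\mathcal C_{ik}(z):=\partial_iD_k(z)$ the indicator that $k$ complies with the encouragement of $i$. The compliers of HY are the units with $\mathcal C_{ii}=1$.

**Assumption 2.3 (Relevance).** For a constant $c\in(0,1/2]$, we have $\sum_i\mathcal C_{ii}(z)\ge cn$ for all $z$.

**Assumption 2.4 (Outcome spillovers).** We have $|Y_j(d)|\le1$. For constants $r,\Lambda>0$, the numbers $L_{jk}=\max_d|\partial_kY_j(d)|$ vanish when $\ell(j,k)=\infty$ and satisfy
$$\sum_{j:\,\ell(j,k)<\infty}L_{jk}\,e^{\ell(j,k)/r}\le\Lambda\qquad\text{for all }k.$$

No exposure mapping is specified, and the assumptions on take-up do not mention $\boldsymbol A$.

**Example 2.1.** Let $D(z)$ be the least solution of
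$$d_i=\mathbf 1\Big\{a_i+\sum_kG_{ik}z_k+\sum_kH_{ik}d_k\ge0\Big\},\qquad i\in N_n,$$
where $G$ and $H$ are unobserved nonnegative matrices. Iterating from $d=0$ shows that Assumption 2.2 holds, however dense or strong the interactions are. On a bounded-degree network, Assumption 2.4 holds for any $[-1,1]$-valued outcomes that depend on treatments within a fixed distance.

The *social multiplier* is $\mu=n^{-1}\sum_{i,k}\mathbb E\,\mathcal C_{ik}(Z)$. It is the derivative in $p$ of the expected take-up rate. Since $\mathbb E[X_if]=\mathbb E[\partial_if]$, the usual bound on the influences of a monotone function (O'Donnell, 2014) gives
$$\mu=\frac1n\sum_k\mathbb E\Big[\big(D_k-\tfrac12\big)\sum_iX_i\Big]\le\bar\kappa_n:=\sqrt{\frac n{4pq}}.\tag{2.1}$$
For $\kappa\in[2,\infty]$, let $\mathcal M(\kappa)$ be the set of pairs $(D(\cdot),Y(\cdot))$ that satisfy Assumptions 2.2–2.4 and $\mu\le\kappa$. Taking $\kappa=\infty$ leaves the multiplier unrestricted.

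**Remark 2.1 (Untruncated ITT effects).** Let half of the units have $D_i(z)=z_i$. In one scenario, all the others copy the instrument of a single unit, drawn uniformly from the first half, so $\mu=1$. In a second scenario, they are all always-takers with probability $p$ and all never-takers otherwise, so $\mu=1/2$. The two laws of $(Z,D)$ are at total variation distance $\mathbb E|\bar Z-p|\to0$, where $\bar Z$ is the mean over the first half. Hence $\mu$ cannot be estimated uniformly consistently. Taking $Y_i(d)$ proportional to $d_i$ gives the same conclusion for the untruncated ITT effect on outcomes.

## 3 Identification

### 3.1 Causal parameters of interest

The overall effect of treating unit $k$, with the other treatments held at $d_{-k}$, is
$$\tau_k(d)=\sum_{j\in N_n}\partial_kY_j(d).$$
The sum is not truncated, and $|\tau_k(d)|\le\Lambda$. Let $\mathcal I=[\min_{k,d}\tau_k(d),\ \max_{k,d}\tau_k(d)]$.

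By a *local average overall effect* we mean a convex combination of the $\tau_k(d)$ over units that respond to the instruments, with weights that do not depend on the outcomes. Such a parameter lies in $\mathcal I$. In particular, it is zero if the treatment only redistributes outcomes. In view of Remark 2.1, we evaluate these parameters and the ITT effects at the realized $Z$.

**Remark 3.1 (Monotonicity in one's own instrument is not enough).** Split the units into adjacent pairs $(i,i')$, with $D_i(z)=z_i$, $D_{i'}(z)=1-z_i$ and $Y_i(d)=Y_{i'}(d)=b(d_i+d_{i'}-1)$. There are no defiers in the sense of HY, half of the units are compliers, and restricted interference holds. Every observed outcome is zero whatever $b$ is, although $\tau_k\equiv2b$.

### 3.2 Effects of one encouragement

Take $\phi:\{0,1,\dots,\infty\}\to[0,1]$ with $\phi(0)=1$, and write $\phi_{ij}=\phi(\ell(i,j))$. Define the ITT effects
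$$\mathrm{OY}_\phi=\frac1n\sum_{i,j}\phi_{ij}\,\partial_iy_j(Z),\qquad \mathrm{OD}_\phi=\frac1n\sum_{i,k}\phi_{ik}\,\mathcal C_{ik}(Z)\ge c.$$
When $\phi(s)=\mathbf 1\{s\le K\}$ we use the subscript $K$, and we set $\mathrm{OD}_K=0$ for $K<0$. The expectations of $\mathrm{OY}_K$ and $\mathrm{OD}_K$ are HY's AOEY and AOED for the whole population.

Let $d^{ik}$ agree with $D(1,Z_{-i})$ in the coordinates below $k$ and with $D(0,Z_{-i})$ in the remaining coordinates. The parameter
$$\theta_\phi=\frac{\sum_{i,k}\phi_{ik}\,\mathcal C_{ik}(Z)\,\tau_k(d^{ik})}{\sum_{i,k}\phi_{ik}\,\mathcal C_{ik}(Z)}$$
averages the overall effect over own compliers and over units that comply with another unit's encouragement.

A sharp cutoff can fail at any given radius.

**Example 3.1.** Fix $K\ge 1$ and take a ring whose size is a multiple of $4K$. Partition it into pairs $(i,i+K)$ and let $D_i(z)=D_{i+K}(z)=z_i$. In each pair, the treatment of $i$ has no effect, and that of $i+K$ moves an amount $b$ of outcome from $i+K+1$ to $i+K$. All overall effects are zero, but $\mathrm{OY}_K/\mathrm{OD}_K=b/2$.

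We therefore spread the cutoff over many radii. For an integer $M\ge1$ and $\kappa\in[2,\infty)$, define the taper
$$\phi(s)=\frac{(\kappa^{1-s/M}-1)_+}{\kappa-1}.\tag{3.1}$$

**Theorem 3.1.** Let Assumptions 2.1–2.4 hold.

(i) If $\mu\le\kappa$ and $M\ge r\log\kappa$, the taper (3.1) satisfies
$$\mathbb E\left|\frac{\mathrm{OY}_\phi}{\mathrm{OD}_\phi}-\theta_\phi\right|\le r\Lambda\Big(1+\frac2c\Big)\frac{\log\kappa}{M}.$$

(ii) If $L_{jk}=0$ whenever $\ell(j,k)$ exceeds an integer $\rho$, then for every $K\ge0$ and every value of $Z$,
$$|\mathrm{OY}_K-\theta_K\mathrm{OD}_K|\le\Lambda\,(\mathrm{OD}_{K+\rho}-\mathrm{OD}_{K-\rho}).$$

By part (ii), the radius $K$ need not contain the cascades. It is enough that the first stage is flat near $K$.

### 3.3 Effects of encouraging a neighborhood

The bound in Theorem 3.1(i) grows with the multiplier, because one unit may respond to many different single encouragements. This cannot happen along a nested sequence of encouragements.

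For $a\in\{0,1\}$ and an integer $R$, let $Z^{j,R,a}$ be $Z$ with all coordinates in $N(j,R)$ set to $a$. Put
$$d_k^{R,a}=D_k(Z^{k,R,a}),\qquad \chi_k(R)=d_k^{R,1}-d_k^{R,0}\in\{0,1\}.$$
Call $k$ an *$R$-complier* if $\chi_k(R)=1$. Such a unit takes the treatment when its whole $R$-neighborhood is encouraged, and declines when none of it is. The $0$-compliers are the compliers of HY, and the set grows with $R$. For $R\ge0$, define
$$\vartheta_R=\frac{\sum_j\{Y_j(d^{R,1})-Y_j(d^{R,0})\}}{\sum_k\chi_k(R)}.$$
This is the effect on total outcome, per recipient, of treating all $R$-compliers. Treating them one at a time shows that it is a local average overall effect.

Each coordinate of $d^{R,1}$ comes from a different assignment, so this vector need not result from any single assignment. The corresponding ITT effects are
$$\mathrm{SY}(R)=\frac1n\sum_j\{y_j(Z^{j,R,1})-y_j(Z^{j,R,0})\},\qquad \mathrm{SD}(R)=\frac1n\sum_k\chi_k(R)\ge c.$$

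**Theorem 3.2.** Under Assumptions 2.1–2.4, on every network and for every value of $Z$,
$$\sum_{R=0}^\infty\big|\mathrm{SY}(R)-\vartheta_R\,\mathrm{SD}(R)\big|\le2r\Lambda .$$

Hence the Wald ratio $\mathrm{SY}(R)/\mathrm{SD}(R)$ is within $\epsilon$ of $\vartheta_R$ for all but at most $2r\Lambda/(c\epsilon)$ radii. This count does not depend on $n$, on the network, or on the range and size of cascades. The exceptional radii are unknown, so we pool over radii and target
$$\bar\vartheta_M=\frac{\sum_{R=0}^{M-1}\mathrm{SD}(R)\,\vartheta_R}{\sum_{R=0}^{M-1}\mathrm{SD}(R)}\in\mathcal I.$$

**Remark 3.2 (Dependence on the bandwidth).** As with any LATE, the complier population depends on the instrument used, and here that includes the bandwidth. If the overall effect is constant, all our parameters equal it. If take-up has no spillovers, then for every $M$ the parameter $\bar\vartheta_M$ is the effect per complier of encouraging everyone rather than no one.

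## 4 Estimation and Asymptotic Theory

### 4.1 Estimators

Write $Y_j$ and $D_j$ for the observed values, and define
$$\widehat{\mathrm{OY}}_\phi=\frac1n\sum_{i,j}\phi_{ij}X_iY_j,\qquad \widehat{\mathrm{SY}}(R)=\frac1n\sum_j(I_j^{R,1}-I_j^{R,0})Y_j,$$
where $I_j^{R,a}$ is the indicator that $Z_i=a$ for all $i\in N(j,R)$, divided by the probability of that event. Replacing $Y_j$ by $D_j$ gives $\widehat{\mathrm{OD}}_\phi$ and $\widehat{\mathrm{SD}}(R)$.

Let $[a/b]_\Lambda$ be the projection of $a/b$ onto $[-\Lambda,\Lambda]$ if $b>0$, and zero otherwise. Our estimators are
$$\hat\theta_\phi=\left[\frac{\widehat{\mathrm{OY}}_\phi}{\widehat{\mathrm{OD}}_\phi}\right]_\Lambda,\qquad \hat\vartheta_M=\left[\frac{\sum_{R=0}^{M-1}\widehat{\mathrm{SY}}(R)}{\sum_{R=0}^{M-1}\widehat{\mathrm{SD}}(R)}\right]_\Lambda .$$

### 4.2 Asymptotic properties

**Theorem 4.1.** Let Assumptions 2.1–2.4 hold. There is a constant $C=C(p,c,r,\Lambda)$ such that the following hold for every network and every integer $M\ge1$.

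(i) If $\mu\le\kappa$ with $\kappa\in[2,\infty)$, and $\phi$ is the taper (3.1), then
$$\mathbb E|\hat\theta_\phi-\theta_\phi|\le C\Big(\frac{\log\kappa}M+V(M)\sqrt{\frac\kappa n}\Big).$$

(ii) With no condition on $\mu$,
$$\mathbb E|\hat\vartheta_M-\bar\vartheta_M|\le C\Big(\frac1M+V(M)\,p_*^{-V(M)}n^{-1/4}\Big).$$

On bounded-degree networks, part (ii) gives uniform consistency when $M$ grows slowly enough.

### 4.3 Minimax rates

A different estimator, or a different complier population, might permit faster rates. To rule out both, we use a loss that accepts any convex average of overall effects:
$$\mathfrak R(\boldsymbol A,\kappa)=\inf_{\hat\theta}\ \sup_{\mathcal M(\kappa)}\mathbb E\,\mathrm{dist}(\hat\theta,\mathcal I).$$
The infimum is over all estimators, which may use $\boldsymbol A,p,c,r,\Lambda$ and $\kappa$. A lower bound on $\mathfrak R$ applies to every target that lies in $\mathcal I$.

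A *$(\Delta,h)$-expander* is a network with degrees at most $\Delta$ in which at least $h|S|$ edges leave every set $S$ with $|S|\le n/2$. Here $h>0$ is fixed. The *$m$-dimensional torus* is $(\mathbb Z/N\mathbb Z)^m$ with nearest-neighbor edges and $n=N^m$. Put
$$\psi_n(\kappa)=\min\Big\{\frac{\log\kappa}{\log n},\ \frac1{\log\log n}\Big\}.$$

**Theorem 4.2.** Under Assumption 2.1, the following hold for all sufficiently large $n$.

(i) Every network with degrees at most $\Delta$ has $\mathfrak R(\boldsymbol A,\kappa)\le C\psi_n(\kappa)$. Every $(\Delta,h)$-expander has $\mathfrak R(\boldsymbol A,\kappa)\ge\psi_n(\kappa)/C'$. Both bounds are uniform in $\kappa\in[2,\infty]$. The constant $C$ depends only on $(p,c,r,\Lambda,\Delta)$, and $C'$ may also depend on $h$.

(ii) On the $m$-dimensional torus, for fixed $m$ and fixed $\kappa\in[2,\infty)$,
$$\mathfrak R(\boldsymbol A,\kappa)\asymp n^{-1/(2m+2)}.$$
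Moreover, $\mathfrak R(\boldsymbol A,\infty)=O(n^{-1/(4m+4)}\log n)$.

Each upper bound is attained by $\hat\theta_\phi$ or $\hat\vartheta_M$, as a bound on the mean absolute error for its own target.

For a fixed multiplier bound, this settles the order of the radius for estimating the overall effect. One should taper up to $M\asymp n^{1/(2m+2)}$ on a torus, and up to a small multiple of $\log n$ on an expander.

**Theorem 4.3.** Keep the class $\mathcal M(\kappa)$ with $\kappa\ge 2$, but let the data be generated from an arbitrary known distribution of $Z$. For all sufficiently large $n$, the minimax risk is at least $1/(C\log n)$ on $(\Delta,h)$-expanders and at least $n^{-1/(m+2)}/C$ on the $m$-dimensional torus. The constants do not depend on the distribution of $Z$.

Thus, for fixed finite $\kappa$, the Bernoulli design is rate optimal among all designs on expanders.

Both lower bounds come from one construction. Every treatment creates a small surplus. Some units respond to encouragements given far away, and their treatments pass the surplus from neighbor to neighbor. After many steps it is spread so evenly that it looks like variation in baseline outcomes. A treatment is binary and observed, so it might seem unable to pass on a precise amount unnoticed. Tying baseline outcomes to the latent take-up thresholds makes this possible.

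**Remark 4.1 (What is not proved).** On tori, our upper and lower bounds do not match when $\kappa$ grows with $n$. We do not show that the torus bound in Theorem 4.3 is attained. We prove no central limit theorem, and the confidence sets in Appendix C are conservative.

## Appendix A Proofs

### A.1 Proof of Theorem 3.1

Changing the coordinates of $D(0,Z_{-i})$ to those of $D(1,Z_{-i})$ in order gives
$$\partial_iy_j(Z)=\sum_k\mathcal C_{ik}(Z)\,\partial_kY_j(d^{ik}).\tag{A.1}$$
Therefore
$$|\mathrm{OY}_\phi-\theta_\phi\mathrm{OD}_\phi|=\Big|\frac1n\sum_{i,k}\mathcal C_{ik}\sum_j(\phi_{ij}-\phi_{ik})\,\partial_kY_j(d^{ik})\Big|\le\frac1n\sum_{i,k}\mathcal C_{ik}\sum_jL_{jk}|\phi_{ij}-\phi_{ik}|.\tag{A.2}$$
Only triples $i,j,k$ in one connected component contribute.

(i) Put $\lambda=(\log\kappa)/M$ and $\delta=1/(\kappa-1)$. The logarithm of $\phi(s)+\delta=\delta\max\{\kappa^{1-s/M},1\}$ is $\lambda$-Lipschitz in $s$. Since $|\ell(i,j)-\ell(i,k)|\le\ell(j,k)$,
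$$|\phi_{ij}-\phi_{ik}|\le(e^{\lambda\ell(j,k)}-1)(\phi_{ik}+\delta)\le\lambda r\,e^{\ell(j,k)/r}(\phi_{ik}+\delta).$$
The last step uses convexity and $\lambda r\le1$. Hence (A.2) is at most
$$\lambda r\Lambda\Big(\mathrm{OD}_\phi+\frac\delta n\sum_{i,k}\mathcal C_{ik}\Big).$$
Divide by $\mathrm{OD}_\phi\ge c$, take expectations, and use $\delta\mu\le\delta\kappa\le2$.

(ii) If $\ell(j,k)\le\rho$ and $\phi_{ij}\ne\phi_{ik}$, then $K-\rho<\ell(i,k)\le K+\rho$. The claim follows from (A.2) and $\sum_jL_{jk}\le\Lambda$. ∎

### A.2 Proof of Theorem 3.2

Since $|Y_j(d)-Y_j(d')|\le\sum_kL_{jk}|d_k-d_k'|$,
$$|\mathrm{SY}(R)-\vartheta_R\mathrm{SD}(R)|\le\frac1n\sum_{j,k}L_{jk}\sum_{a=0}^1\big|D_k(Z^{j,R,a})-d_k^{R,a}\big|.$$
Fix $j,k$ with $s=\ell(j,k)<\infty$. Both $N(j,R)$ and $N(k,R)$ contain $N(k,R-s)$ and are contained in $N(k,R+s)$. By monotonicity, both $D_k(Z^{j,R,a})$ and $d_k^{R,a}$ lie between $d_k^{R-s,a}$ and $d_k^{R+s,a}$. The sum over $a$ is therefore at most
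$$(d_k^{R+s,1}-d_k^{R-s,1})+(d_k^{R-s,0}-d_k^{R+s,0})=\chi_k(R+s)-\chi_k(R-s).$$
The sequence $\chi_k$ is nondecreasing and binary, so this difference is nonzero for at most $2s$ values of $R$. Summing over $R$ gives the bound $n^{-1}\sum_{j,k}2\ell(j,k)L_{jk}$. This is at most $2r\Lambda$, because $s\le re^{s/r}$. ∎

### A.3 Proof of Theorem 4.1

By (A.1), $n^{-1}\sum_{i,j}\mathbb E|\partial_iy_j|\le\Lambda\mu$. Thus Lemma B.1 applies to the outcomes with $J=\Lambda\mu$ and to the treatments with $J=\mu$.

(i) If $M<r\log\kappa$, use the trivial bound $2\Lambda$. Otherwise, Lemma B.2 gives
$$|\hat\theta_\phi-\theta_\phi|\le2\Big|\frac{\mathrm{OY}_\phi}{\mathrm{OD}_\phi}-\theta_\phi\Big|+\frac2c|\widehat{\mathrm{OY}}_\phi-\mathrm{OY}_\phi|+\frac{4\Lambda}c|\widehat{\mathrm{OD}}_\phi-\mathrm{OD}_\phi|.$$
Apply Theorem 3.1(i) to the first term and Lemma B.1(a) to the other two.

(ii) Apply Lemma B.2 to the averages over $0\le R<M$. With Theorem 3.2, this gives
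$$|\hat\vartheta_M-\bar\vartheta_M|\le\frac{4r\Lambda}{cM}+\frac1{cM}\sum_{R=0}^{M-1}\Big\{2|\widehat{\mathrm{SY}}(R)-\mathrm{SY}(R)|+4\Lambda|\widehat{\mathrm{SD}}(R)-\mathrm{SD}(R)|\Big\}.$$
Lemma B.1(b) and (2.1) complete the proof. ∎

### A.4 Proofs of Theorems 4.2 and 4.3

**Upper bounds.** Our targets lie in $\mathcal I$, so Theorem 4.1 bounds $\mathfrak R$. By (2.1), we may use the taper with $\min\{\kappa,\bar\kappa_n\}$ in place of $\kappa$.

Suppose the degrees are at most $\Delta$, where we may take $\Delta\ge2$. Then $V(M)\le\Delta^{M+1}$. In Theorem 4.1(i), the choice $M=\lfloor\log n/(8\log\Delta)\rfloor$ gives
$$O(\log\kappa/\log n+n^{-1/8})=O(\log\kappa/\log n).$$
In Theorem 4.1(ii), the choice $M=\lfloor\log\log n/(2\log\Delta)\rfloor$ gives $V(M)\le\Delta\sqrt{\log n}$. The error is then $O(1/\log\log n)+n^{-1/4+o(1)}$.

On the torus, $V(M)\le(2M+1)^m$. In Theorem 4.1(i), take $M=\lceil n^{1/(2m+2)}\rceil$ for fixed $\kappa$, and $M=\lceil n^{1/(4m+4)}\rceil$ for $\kappa=\infty$.

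For the lower bounds, we construct relay schemes (Definition B.1) and check conditions (a)–(c) of Lemma B.3. Throughout, $\eta\in(0,1]$ is a sufficiently small constant that does not depend on $n$, $\kappa$ or the design. Each scheme has constant reach, so the factor $b$ in that lemma is bounded away from zero.

**A scheme on expanders.** A minimal edge cover partitions the units into $n'$ stars, each with between $2$ and $\Delta+1$ units. Let the centers be both the hubs and the relays, and let the leaves be the sources. Let $o$ send each unit to its center. There are at least $n/2$ sources.

Join two centers if an edge connects their stars. This graph has degrees at most $\Delta'=\Delta(\Delta+1)$. It has edge expansion at least $h'=h/\Delta'$. Indeed, at least $ht$ edges of $\boldsymbol A$ leave any union of $t\le n'/2$ stars, and at most $\Delta'$ edges connect any two stars.

The discrete Cheeger inequality (Mohar, 1989) states that the second smallest eigenvalue of the Laplacian $\mathcal L$ of such a graph is at least $h'^2/(2\Delta')$. Hence $P=I-\mathcal L/(2\Delta')$ is symmetric and stochastic, and its eigenvalues orthogonal to the constants lie in $[0,\gamma]$. Here $\gamma\in[1/2,1)$ depends only on $(\Delta,h)$.

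Set $\pi_k=Pe_k$, $f_t(i,k)=(P^te_{o(i)})_k$ and $T=\lceil\log n/\log(1/\gamma)\rceil$. This is a relay scheme of reach $3$. For each hub $u$, let $\xi_u$ be the sum of $Z_i-p$ over its leaves, so that $|\xi_u|\le\Delta$. The quantities in (B.1) are
$$w=\varepsilon\sum_{t<T}(1+\varepsilon)^tP^t\xi,\qquad v=\varepsilon(1+\varepsilon)^TP^T\xi .$$
Let $\bar\xi$ be the mean of the $\xi_u$. Since $\gamma^T\le1/n$, we have $\|P^T\xi-\bar\xi\mathbf 1\|_2\le\Delta/\sqrt n$. Take the sets $H_g$ to be the set of all hubs together with the single hubs. Then $v$ has the form required in (b), with
$$\|x\|_2\le\varepsilon(1+\varepsilon)^T\big(|\bar\xi|+\Delta/\sqrt n\big).\tag{A.3}$$

*Arbitrary design.* Take $\varepsilon=\eta/T$. Then $|w_k|\le\eta e^\eta\Delta$ for every assignment, the bound (A.3) is $O(1/\log n)$, and $(1+\varepsilon)^T-1\le e^\eta-1$. All three conditions hold for small $\eta$ and large $n$. This proves the expander bound in Theorem 4.3.

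*Bernoulli design.* Take $\varepsilon=\eta\psi_n(\kappa)$. Since $\varepsilon\le1/\log\log n$, we have $(1+\varepsilon)^T=n^{o(1)}$ uniformly in $\kappa$. Also $\mathbb E|\bar\xi|\le(\Delta+1)/\sqrt n$, so (A.3) gives (b).

For finite $\kappa$ and small $\eta$, we have $\varepsilon T\le(\log\kappa)/8$. Hence $(1+\varepsilon)^T-1\le\kappa^{1/8}-1\le(\kappa-1)/8$, which is (c). For $\kappa=\infty$, condition (c) is vacuous.

It remains to check (a). The $\xi_u$ are independent and centered, and each lies in an interval of length $\Delta$. Hoeffding's inequality gives
$$\Pr\Big(|(P^t\xi)_k|>\Delta\|P^te_k\|_2\sqrt{\log n}\Big)\le2n^{-2}.$$
Moreover, $\|P^te_k\|_2\le\gamma^t+n'^{-1/2}$ and $|(P^t\xi)_k|\le\Delta$. Thus, with probability at least $1-2T/n$,
$$|(P^t\xi)_k|\le\Delta\min\{1,\gamma^t\sqrt{\log n}\}+\Delta\sqrt{(\log n)/n'}\qquad\text{for all }k\text{ and all }t<T.$$
Let $t_0=O(\log\log n)$ be the least integer with $\gamma^{t_0}\sqrt{\log n}\le1$. For large $n$, we have $(1+\varepsilon)\gamma\le(1+\gamma)/2$. Splitting the sum at $t_0$ gives, on the same event,
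$$\max_k|w_k|\le\Delta\varepsilon e^{\varepsilon t_0}\Big(t_0+\frac2{1-\gamma}\Big)+n^{-1/2+o(1)}\le C\eta+o(1).$$
This is at most $1/2$ for small $\eta$ and large $n$. The lower bound in Theorem 4.2(i) follows.

**A scheme on tori.** Put $a=4(m+1)$. Call a cube of side $a$ a cell, and a cube of $Q^m$ cells a block, where $Q=o(N)$ is chosen below. Place $\lfloor N/(aQ)\rfloor^m$ disjoint blocks in the torus. They cover $n-o(n)$ units.

In each cell, choose one hub and $m+1$ relays, and let $o$ send the cell to its hub. All units of the cell that are not relays are sources. At least three quarters of each cell are sources, so there are at least $n/2$ sources for large $n$.

Order the $Q$ positions along each axis cyclically as $1,3,5,\dots,6,4,2$. This identifies the cells of a block with $(\mathbb Z/Q\mathbb Z)^m$, in such a way that one step moves by at most two cells. For $u=1,\dots,m$, the $u$th relay of a cell has $\pi_k$ equal to the point mass at the hub of the next cell in direction $u$. The last relay is a waiting relay, with $\pi_k=e_{o(k)}$. The reach is at most $(m+2)a$.

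Draw $(G_1,\dots,G_m)$ uniformly from $\{0,\dots,Q-1\}^m$. A token starts at $o(i)$ and moves for $T=mQ$ periods. In the $u$th phase of $Q$ periods, it takes $G_u$ steps in direction $u$ and then waits. Let $f_t(i,k)$ be the probability that it uses relay $k$ in period $t$. This is a relay scheme, and $\nu_T(i)$ is uniform on the hubs of the block of $i$.

For fixed $(G_1,\dots,G_m)$, tokens from different cells always occupy different cells. Hence $\sum_if_t(i,k)\le a^m$. With $\varepsilon=\eta/T$, we obtain $|w_k|\le\eta e^\eta a^m$ for every assignment, and $(1+\varepsilon)^T\le e^\eta$. So (a) and (c) hold for small $\eta$.

For (b), let $H_g$ be the set of hubs in block $g$. Then
$$x_g=\varepsilon(1+\varepsilon)^TQ^{-m}\sum_{\text{sources }i\text{ in block }g}(Z_i-p).$$
Under the Bernoulli design, $\mathbb E\|x\|_2\le\eta e^\eta Q^{-m-1}\sqrt n$, and we take $Q=\lceil n^{1/(2m+2)}\rceil$. Under any design, $\|x\|_2\le\eta e^\eta a^m(n/Q^{m+2})^{1/2}$, and we take $Q=\lceil n^{1/(m+2)}\rceil$. In both cases $Q=o(N)$, and (b) holds for small $\eta$. Lemma B.3 gives a lower bound of order $1/Q$, as claimed. ∎

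## Appendix B Lemmas

### B.1 Lemmas for Theorem 4.1

**Lemma B.1.** Let $Z$ be as in Assumption 2.1. Let $f_1,\dots,f_n:\{0,1\}^n\to[-1,1]$ satisfy $n^{-1}\sum_{i,j}\mathbb E|\partial_if_j|\le J$.

(a) If $\phi$ takes values in $[0,1]$ and vanishes beyond $M$, then
$$\mathbb E\Big[\frac1n\sum_{i,j}\phi_{ij}(X_if_j-\partial_if_j)\Big]^2\le\frac{V(M)^2(1+2J)}{pq\,n}.$$

(b) For $a\in\{0,1\}$, $R\ge0$ and $V=V(R)$,
$$\mathbb E\Big[\frac1n\sum_j\{I_j^{R,a}f_j(Z)-f_j(Z^{j,R,a})\}\Big]^2\le\frac{V^2p_*^{-2V}(1+2J)}n.$$

*Proof.* (a) Put $g_i=\sum_j\phi_{ij}f_j$ and $h_i=q\,g_i(1,Z_{-i})+p\,g_i(0,Z_{-i})$. Then $|h_i|\le V(M)$. Checking both values of $Z_i$ shows that $X_ig_i-\partial_ig_i=X_ih_i$. Since $h_i$ does not depend on $Z_i$, we have $\mathbb E(X_ih_i)^2\le V(M)^2/(pq)$.

For $i\ne k$, conditioning on all other coordinates gives
$$\mathbb E[X_ih_iX_kh_k]=\mathbb E[\partial_kh_i\,\partial_ih_k]\le2V(M)\,\mathbb E|\partial_kh_i|\le\frac{2V(M)}{pq}\,\mathbb E|\partial_kg_i|.$$
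Finally, $\sum_{i,k}\mathbb E|\partial_kg_i|\le V(M)\,nJ$, because $\sum_i\phi_{ij}\le V(M)$. Summing over $i$ and $k$ proves (a).

(b) Write $B_j=N(j,R)$, $I_j=I_j^{R,a}$ and $h_j=f_j(Z^{j,R,a})$. The $j$th summand is $(I_j-1)h_j$. At most $nV^2$ ordered pairs have $B_j\cap B_k\neq\emptyset$. By the Cauchy–Schwarz inequality, each contributes at most $p_*^{-V}$ to the expanded square.

For disjoint $B_j$ and $B_k$, condition on the $\sigma$-field $\mathcal G$ generated by the coordinates outside both sets. Then $(I_j-1)h_k$ depends only on $Z_{B_j}$, and $(I_k-1)h_j$ depends only on $Z_{B_k}$. The conditional expectation of their product therefore factors.

The first factor is at most $\mathbb E|I_j-1|\le2$ in absolute value. The second is the difference between one value of $h_j$ and its mean over $Z_{B_k}$. Its absolute value is at most
$$\sum_{i\in B_k}\ \max_{z_{B_j\cup B_k}}|\partial_if_j|\le p_*^{-2V}\sum_{i\in B_k}\mathbb E\big[|\partial_if_j|\,\big|\,\mathcal G\big].$$
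Each $i$ lies in at most $V$ of the sets $B_k$. The disjoint pairs thus contribute at most $2p_*^{-2V}VnJ$ in total. Adding the two contributions and dividing by $n^2$ proves (b). ∎

**Lemma B.2.** If $|\theta|\le\Lambda$ and $F>0$, then for all real $a,b$,
$$\big|[a/b]_\Lambda-\theta\big|\le\frac{2|a-\theta F|+4\Lambda|b-F|}F.$$

*Proof.* If $b\ge F/2$, the left side is at most $|a-\theta b|/b\le2(|a-\theta F|+\Lambda|b-F|)/F$. Otherwise it is at most $2\Lambda\le4\Lambda|b-F|/F$. ∎

### B.2 Lemma for Theorems 4.2 and 4.3

Let $e_u$ denote the $u$th coordinate vector. Vectors indexed by a subset of $N_n$ are extended by zero.

**Definition B.1.** A *relay scheme* of length $T$ and reach $\rho$ consists of:

- disjoint sets of *sources* and *relays*, with at least $n/2$ sources, and a set of *hubs*, which may overlap them;
- a hub $o(k)\in N(k,\rho)$ for each source or relay $k$;
- a probability vector $\pi_k$ on the hubs in $N(k,\rho)$ for each relay $k$;
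- numbers $f_t(i,k)\ge0$ for $0\le t<T$, sources $i$ and relays $k$.

With $\nu_0(i)=e_{o(i)}$ and $\nu_{t+1}(i)=\sum_kf_t(i,k)\pi_k$, we require
$$\sum_kf_t(i,k)\,e_{o(k)}=\nu_t(i)\qquad(0\le t<T).$$

By induction, each $\nu_t(i)$ is a probability vector and $\sum_kf_t(i,k)=1$. For $\varepsilon\in(0,1]$, and with $i$ ranging over the sources, define
$$w_k(z)=\varepsilon\sum_{t<T}(1+\varepsilon)^t\sum_if_t(i,k)(z_i-p),\qquad v(z)=\varepsilon(1+\varepsilon)^T\sum_i(z_i-p)\,\nu_T(i).\tag{B.1}$$

**Lemma B.3.** Let $Z$ have any distribution. Suppose that a relay scheme and a number $\varepsilon\in(0,1]$ satisfy the following conditions.

(a) $\Pr(\max_k|w_k(Z)|>1/2)\le1/8$.

(b) $v(z)=\sum_gx_g(z)\mathbf 1_{H_g}$ for sets $H_g$ that cover each unit at most twice, and $\mathbb E\|x(Z)\|_2\le1/(16\pi)$.

(c) $(1+\varepsilon)^T-1\le(\kappa-1)/8$.

Then every estimator satisfies
$$\sup_{\mathcal M(\kappa)}\mathbb E\,\mathrm{dist}(\hat\theta,\mathcal I)\ge\frac{b\varepsilon}8,\qquad\text{where } b=\min\Big\{\frac1{12V(\rho)},\ \frac{\Lambda e^{-\rho/r}}3\Big\}.$$

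*Proof.* **Step 1: spillovers and take-up probabilities.** Define a matrix $B$, a map $\zeta:\{0,1\}^n\to[0,1]^n$ and a vector $\zeta^\circ$ as follows.

| Unit $k$ | Column $k$ of $B$ | $\zeta_k(z)$ | $\zeta^\circ_k$ |
|---|---|---|---|
| source | $b\varepsilon\,e_{o(k)}$ | $z_k$ | $p$ |
| relay | $b\{(1+\varepsilon)\pi_k-e_{o(k)}\}$ | $\frac12+w_k(z)$, projected onto $[0,1]$ | $\frac12$ |
| other | $b\varepsilon\,e_k$ | $0$ | $0$ |

The map $\zeta$ is nondecreasing. Column $k$ of $B$ sums to $b\varepsilon$, has absolute sum at most $3b$, and is supported in $N(k,\rho)$. Hence each row of $B$ has absolute sum at most $1/4$.

If $\max_k|w_k(z)|\le1/2$, the projection is inactive, and
$$B\{\zeta(z)-\zeta^\circ\}=b\varepsilon\sum_i(z_i-p)\Big[\nu_0(i)+\sum_{t<T}\big\{(1+\varepsilon)^{t+1}\nu_{t+1}(i)-(1+\varepsilon)^t\nu_t(i)\big\}\Big]=b\,v(z).\tag{B.2}$$

**Step 2: two priors.** Draw the $U_k$ uniformly from $[0,1)$. Draw the $W_g$ from the density $\omega(u)=4\cos^2(2\pi u)$ on $[-1/4,1/4]$. All draws are independent of each other and of $Z$. Put $\alpha=\sum_gW_g\mathbf 1_{H_g}$, and define two random models:
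$$\begin{aligned}
\Pi_0:&\quad D_k(z)=\mathbf 1\{U_k\ge1-\zeta_k(z)\},&&Y(d)=\alpha+BU,\\
\Pi_1:&\quad D_k(z)=\mathbf 1\{U_k<\zeta_k(z)\},&&Y(d)=\alpha+B(U+d-\zeta^\circ).
\end{aligned}$$
Every draw has monotone take-up, and every source has $D_i(z)=z_i$. So Assumptions 2.2 and 2.3 hold. We have $|Y_j(d)|\le\frac12+\frac14\cdot2=1$ and $\sum_j|B_{jk}|e^{\ell(j,k)/r}\le3be^{\rho/r}\le\Lambda$, so Assumption 2.4 holds. Only the instruments of sources affect anyone, so HY's restricted interference also holds. Under $\Pi_0$ we have $\mathcal I=\{0\}$, and under $\Pi_1$ we have $\mathcal I=\{b\varepsilon\}$.

The responses of sources contribute at most $1$ to $\mu$. For a source $i$, a relay $k$ and any $z$, the mean of $\mathcal C_{ik}(z)$ under either prior is
$$\partial_i\zeta_k(z)\le\varepsilon\sum_{t<T}(1+\varepsilon)^tf_t(i,k).$$
The contribution of the relays to $\mu$ therefore has prior mean at most $(1+\varepsilon)^T-1$. By (c) and Markov's inequality, each prior gives mass at least $7/8$ to $\mathcal M(\kappa)$.

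**Step 3: a coupling.** Condition on $Z=z$. Under $\Pi_1$, put $U'=U+D(z)-\zeta(z)$. Then $U_k'=U_k-\zeta_k(z)$ modulo $1$. So $U'$ is uniform on $[0,1)^n$ and independent of $\alpha$. Moreover, $U_k<\zeta_k(z)$ if and only if $U_k'\ge1-\zeta_k(z)$. The observed data under $\Pi_1$ are thus
$$D_k=\mathbf 1\{U_k'\ge1-\zeta_k(z)\},\qquad Y=\alpha+BU'+B\{\zeta(z)-\zeta^\circ\}.$$
When (B.2) holds, these are the data of $\Pi_0$ with $U$ replaced by $U'$ and $W$ replaced by $W+b\,x(z)$.

We have $\int\{(\sqrt\omega)'\}^2=4\pi^2$, so
$$\int\big\{\sqrt{\omega(u-s)}-\sqrt{\omega(u)}\big\}^2du\le4\pi^2s^2.$$
This squared Hellinger distance is subadditive over independent coordinates, and its square root bounds the total variation distance. Since $b\le1$, the two conditional laws are at distance at most $2\pi\|x(z)\|_2$. By (a) and (b), the two laws of $(Z,D,Y)$ are at total variation distance at most $1/8+1/8=1/4$.

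**Step 4: testing.** For any estimator,
$$\Pr\nolimits_{\Pi_0}(\hat\theta\ge b\varepsilon/2)+\Pr\nolimits_{\Pi_1}(\hat\theta<b\varepsilon/2)\ge3/4.$$
Discarding the models outside $\mathcal M(\kappa)$ lowers this sum by at most $1/4$. Hence some model in $\mathcal M(\kappa)$ has $\mathrm{dist}(\hat\theta,\mathcal I)\ge b\varepsilon/2$ with probability at least $1/4$. ∎

## Appendix C Statistical Inference

The slow rates describe the worst case. When outcome spillovers have a known finite range, Theorem 3.1(ii) bounds the bias by an estimable quantity, so the data can reveal a more favorable case.

Suppose that $L_{jk}=0$ whenever $\ell(j,k)>\rho$, and that $\mu\le\kappa<\infty$, with $\rho$, $\Lambda$ and $\kappa$ known. By (2.1), the choice $\kappa=\bar\kappa_n$ is always valid. Let $S_K=\mathrm{OD}_{K+\rho}-\mathrm{OD}_{K-\rho}$, and let $\hat S_K$ be the same difference of the estimators. Put
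$$\sigma_K=\frac{V(K+\rho)}{\sqrt{pq\,n}}\Big(\sqrt{1+2\Lambda\kappa}+2\Lambda\sqrt{1+2\kappa}\Big).$$
For positive numbers $\alpha_K$ with $\sum_{K\ge0}\alpha_K\le\alpha$, define
$$\mathrm{CS}_K=\Big\{t\in[-\Lambda,\Lambda]:\ |\widehat{\mathrm{OY}}_K-t\,\widehat{\mathrm{OD}}_K|\le\Lambda\hat S_K+\sigma_K/\sqrt{\alpha_K}\Big\}.$$

**Theorem C.1.** Under these conditions and Assumptions 2.1–2.4, for every $n$ and every network,
$$\Pr(\theta_K\in\mathrm{CS}_K\text{ for all }K\ge0)\ge1-\alpha.$$

*Proof.* By Theorem 3.1(ii) and $|\theta_K|\le\Lambda$,
$$|\widehat{\mathrm{OY}}_K-\theta_K\widehat{\mathrm{OD}}_K|-\Lambda\hat S_K\le|\widehat{\mathrm{OY}}_K-\mathrm{OY}_K|+\Lambda|\widehat{\mathrm{OD}}_K-\mathrm{OD}_K|+\Lambda|\hat S_K-S_K|.$$
Apply Lemma B.1(a) to each term, with $\phi(s)=\mathbf 1\{K-\rho<s\le K+\rho\}$ for the last. The right side has $L^2$ norm at most $\sigma_K$. Markov's inequality for its square and a union bound over $K$ finish the proof. ∎

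Coverage is simultaneous, so $K$ may be chosen after seeing the data. The diameter of $\mathrm{CS}_K$ is at most
$$\frac{2\,(\Lambda\hat S_K+\sigma_K/\sqrt{\alpha_K})_+}{|\widehat{\mathrm{OD}}_K|}.$$
For bounded degrees and fixed $K$, $\rho$, $\kappa$ and $\alpha_K$, this is $O_P(S_K+n^{-1/2})$. The set therefore has root-$n$ length whenever $S_K=O_P(n^{-1/2})$, even if cascades extend far beyond distance $K$.
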